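# Admissible exponents in the hybrid extragradient CQ algorithm: forcing blocks, rigidity and a divergent example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid extragradient CQ algorithm of Qiu, Chen and Ceng applies, at step $n$, the power $T^n$ of a uniformly continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense. We study how far $n$ can be replaced by other exponents $k_n\to\infty$. Throughout, the resolvent parameters are bounded away from zero, and the cuts contain the solution set and have tolerances tending to zero. We give a necessary and sufficient arithmetic condition for a family of blocks of exponents, of fixed length, to force strong convergence. The squares, the primes and $2^n+1$ always give convergence, whereas the Fibonacci numbers do not. If all cuts are retained, convergence holds for all data exactly when $\{k_n\}$ is not rigid. For the CQ algorithm this condition is necessary but not sufficient: we construct a non-rigid increasing sequence for which the iterates diverge for an orthogonal map of $\mathbb R^4$. For $\kappa=0$ we also prove a sharp demiclosedness principle for varying powers, which gives convergence for every rearrangement of $1,2,3,\dots$.

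*Keywords:* Hybrid method, shrinking projection method, rigidity sequence, demiclosedness, strong convergence.
*MSC:* 47H09, 47H05, 47J25, 37A46.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $F(T)$ for the fixed point set of $T$ and $\mathbb T$ for the unit circle. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product.

We consider the mappings introduced by Sahu, Xu and Yao [13].

**Definition 1.1** ([13])**.** Let $\kappa\in[0,1)$. A mapping $T:C\to C$ is an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense* if there are nonnegative null sequences $\{\gamma_n\}$, $\{c_n\}$ such that, for all $v,w\in C$ and $n\ge1$,
$$\|T^nv-T^nw\|^2\le(1+\gamma_n)\|v-w\|^2+\kappa\|(v-T^nv)-(w-T^nw)\|^2+c_n.\tag{1.1}$$

The CQ method of Nakajo and Takahashi [10] (see also [3]) projects the initial point onto the intersection of two half-spaces. Kim and Xu [8] adapted it to asymptotically nonexpansive mappings, and [13] to the class (1.1). Nadezhkina and Takahashi [9] added an extragradient step. Qiu, Chen and Ceng [11] combined these ideas with two finite families of resolvents and a strongly positive operator. The related shrinking projection method of Takahashi, Takeuchi and Kubota [14] retains all earlier cuts.

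In [8, 11, 13], step $n$ uses $T^n$. The passage from $x_n-T^nx_n\to0$ to a fixed point of $T$ rests on the fact that successive exponents differ by one [11, Lemmas 2.7 and 2.8]. For continuous semigroups, Saejung [12] similarly uses times whose successive differences tend to zero. We know of no earlier criterion for general exponents. The answer involves a notion from ergodic theory.

**Definition 1.2.** A sequence of positive integers $k_n\to\infty$ is *partly rigid* if there are a Borel probability measure $\nu$ on $\mathbb T\setminus\{1\}$ and $c>0$ such that
$$\liminf_{n\to\infty}\nu\{\zeta:|\zeta^{k_n}-1|<\varepsilon\}\ge c\qquad\text{for every }\varepsilon>0.$$
It is *rigid* if this holds with $c=1$, that is, if $\int|\zeta^{k_n}-1|^2d\nu\to0$ for some such $\nu$.

Rigidity sequences, with $\nu$ required to be nonatomic, were studied by Eisner and Grivaux [6] and by Bergelson, del Junco, Lemańczyk and Rosenblatt [4]. We allow atoms. The idea that bounded linear relations obstruct rigidity, as for $2^n+1$, comes from that literature.

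In this paper we replace $T^n$ by $T^{k_n}$ in the algorithm of [11]. We work under conditions (i)–(v) of Section 3, which include a positive lower bound on the resolvent parameters and valid cuts with vanishing tolerances. We prove the following.

1. A family of blocks of fixed length forces convergence of the CQ algorithm exactly when, from some point on, each block has greatest common divisor one and a bounded integer combination with bounded nonzero value (Theorem 3.2).
2. The shrinking version converges for all data exactly when $\{k_n\}$ is not rigid. For a rigid sequence, both versions fail for suitable parameters allowed in [11] (Theorem 3.3).
3. For $\kappa=0$, a demiclosedness principle for $T^{k_n}$ holds exactly when $\{k_n\}$ is not partly rigid. The CQ algorithm then converges whatever the order of the exponents (Theorem 3.5 and Corollary 3.6).
4. There is a non-rigid increasing sequence for which the CQ algorithm diverges in $\mathbb R^4$, with zero tolerances (Theorem 4.1).

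## 2. Preliminaries

**Lemma 2.1** ([13]; see [11, Lemmas 2.6 and 2.9])**.** *Let $T$ be continuous and satisfy (1.1). Then $F(T)$ is closed and convex, and there are $K_0>0$ and $\varepsilon_n\to0$ such that*
$$\|T^nv-T^nw\|\le K_0\|v-w\|+\varepsilon_n\qquad(v,w\in C).\tag{2.1}$$

In particular, if $F(T)\neq\emptyset$, then $\bigcup_nT^n(E)$ is bounded for each bounded $E\subset C$. Also, with $D=(v-T^nv)-(w-T^nw)$, expanding (1.1) gives
$$(1-\kappa)\|D\|^2\le2\langle D,v-w\rangle+\gamma_n\|v-w\|^2+c_n.\tag{2.2}$$

We say that integers $l_n\to\infty$ are *returning* for $\{w_n\}\subset C$ if $T^{l_n}w_n-w_n\to0$.

**Lemma 2.2.** *Let $T$ be uniformly continuous and satisfy (1.1), and let $\{l_n\}$, $\{l_n'\}$ be returning for $\{w_n\}$. Then so is $\{l_n+l_n'\}$. Moreover, $\{l_n\}$ is returning for every $\{w_n'\}\subset C$ with $w_n'-w_n\to0$, and for $\{T^mw_n\}$ with $m$ fixed.*

*Proof.* The first two assertions follow from (2.1) and the triangle inequality. The last follows from the uniform continuity of $T^m$. □

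**Lemma 2.3** (Herglotz; see [7])**.** *If $\psi:\mathbb Z\to\mathbb R$ is even and all matrices $(\psi(i-j))$ are positive semidefinite, then $\psi(h)=\int\zeta^hd\nu$ for a finite positive measure $\nu$ on $\mathbb T$.*

**Lemma 2.4** (Rashevskii–Chow; see [1])**.** *Let $Y_1,Y_2$ be smooth vector fields on a connected three-dimensional manifold such that $Y_1,Y_2,[Y_1,Y_2]$ span every tangent space. Then any two points are joined by finitely many integral curves of $\pm Y_1,\pm Y_2$.*

**Lemma 2.5** (Zhang [16]; Vinogradov [15])**.** *Let $p_n$ be the $n$th prime. Then $\liminf(p_{n+1}-p_n)<\infty$. If $\zeta\in\mathbb T$ is not a root of unity, then $\{\zeta^{p_n}\}$ is equidistributed in $\mathbb T$.*

**Lemma 2.6.** *Let $\mathbf b_j=(b_{j1},\dots,b_{jL})\in\mathbb Z^L$, $j\ge1$. Suppose that for each $\mathbf m\in\mathbb Z^L$ and each integer $h\ne0$, the equality $\mathbf m\cdot\mathbf b_j=h$ holds for only finitely many $j$. Then some $\zeta\in\mathbb T\setminus\{1\}$ satisfies $\liminf_j\max_i|\zeta^{b_{ji}}-1|=0$.*

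*Proof.* By Baire's theorem it suffices to show that, for every open arc $E$, every $\varepsilon\in(0,1)$ and all large $j$, some $\zeta\in E$ satisfies $\max_i|\zeta^{b_{ji}}-1|<\varepsilon$.

Integrals here are taken with respect to normalized arc length. Choose a real trigonometric polynomial $g\le1$ with $g\le0$ off $E$ and $\int g>0$. Choose $N$ with $(1-\varepsilon^2/4)^N<(2N+1)^{-L}\int g$, and put
$$P_j(\zeta)=\prod_{i=1}^L\Big|\frac{1+\zeta^{b_{ji}}}2\Big|^{2N}=\sum_{\|\mathbf m\|_\infty\le N}\ \prod_{i=1}^L4^{-N}\binom{2N}{N+m_i}\,\zeta^{\mathbf m\cdot\mathbf b_j}.$$
All coefficients are positive, so the term $\mathbf m=0$ gives $\int P_j\ge(2N+1)^{-L}$. For large $j$, every nonzero frequency of $P_j$ exceeds the degree of $g$ in modulus. Hence
$$\int gP_j=\int g\int P_j>(1-\varepsilon^2/4)^N.$$
If the required $\zeta$ did not exist, we would have $gP_j\le(1-\varepsilon^2/4)^N$ everywhere, a contradiction. □

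The last lemma describes one CQ step for a unitary operator $U$. Fix $x\ne0$ and let
$$\Sigma=\{y:\langle x-y,y\rangle>0\},$$
the open ball with diameter $[0,x]$. For $y\in\Sigma$, put $d=(y-Uy)/2$, and let $\Gamma(y,U)$ be the projection of $x$ onto
$$\{z:\langle z-y,x-y\rangle\le0,\quad 2\langle d,y-z\rangle\ge\|d\|^2\}.$$
This set contains $0$, because $\|y-2d\|=\|y\|$ gives $\langle d,y\rangle=\|d\|^2$. Write $v^\perp$ for the component of $v$ orthogonal to $x-y$. Formula (2.3) below is a case of Haugazeau's formula (see [3]).

**Lemma 2.7.** *For each compact $Z\subset\Sigma$ there are $\delta,K>0$ with the following property. If $y\in Z$ and $\|y-Uy\|\le\delta$, then $\|\Gamma(y,U)-y\|\le K\|y-Uy\|$. If also $Uy\ne y$, then $d^\perp\ne0$ and*
$$\Gamma(y,U)=y-\frac{\|d\|^2}{2\|d^\perp\|^2}\,d^\perp.\tag{2.3}$$

*Proof.* If $d=0$, then $\Gamma(y,U)=y$. Otherwise write $d=d^\perp+s(x-y)$. Taking the inner product with $y$ gives
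$$|s|\langle x-y,y\rangle\le\|d\|^2+\|y\|\|d^\perp\|.$$
Thus $\|d\|\le K_1(\|d^\perp\|+\|d\|^2)$, with $K_1$ depending only on $Z$. For small $\delta$ we obtain $\|d\|\le2K_1\|d^\perp\|$, so $\tau=\|d\|^2/(2\|d^\perp\|^2)\le2K_1^2$.

The point $y'=y-\tau d^\perp$ lies on both bounding hyperplanes, and
$$x-y'=(1-\tau s)(x-y)+\tau d.$$
Since $|s|\le\|d\|/\|x-y\|$, for small $\delta$ this is a nonnegative combination of the two outer normals. Hence $y'=\Gamma(y,U)$, and $\|y'-y\|\le K_1\|d\|$. □

## 3. Iterative algorithms and strong convergence theorems

Let $\mathcal A:C\to H$ be monotone and $\rho$-Lipschitz, and let $VI(C,\mathcal A)$ be the solution set of its variational inequality. Let $f:H\to H$ be an $\eta$-contraction, let $V$ be bounded and linear with $\langle Vv,v\rangle\ge\overline\gamma\|v\|^2$, and let $0<\overline\gamma<\mu<\overline\gamma/\eta$. Let $T:C\to C$ be uniformly continuous and satisfy (1.1). Let $A_1,\dots,A_l,B_1,\dots,B_{l'}$ be maximal monotone, with domains in $C$. Put
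$$\Omega_0=\bigcap_iA_i^{-1}0\cap\bigcap_jB_j^{-1}0\cap VI(C,\mathcal A),$$
and suppose that $\Omega=\Omega_0\cap F(T)$ is nonempty and bounded. With $J_r^A=(I+rA)^{-1}$ and positive weights $a_0,\dots,a_{l'}$ of sum one, put
$$S_r=J_r^{A_l}\cdots J_r^{A_1},\qquad G_r=a_0I+\sum_{j\ge1}a_jJ_r^{B_j}.$$

Given positive integers $k_n\to\infty$ and $x_0=x\in C$, define
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\mathcal Ax_n),\qquad t_n=P_C(x_n-\lambda_n\mathcal Ay_n),\\
u_n=\alpha_nx_n+(1-\alpha_n)S_{r_n}G_{r_n}t_n,\\
z_n=\beta_nu_n+\sigma_n\mu f(u_n)+((1-\beta_n)I-\sigma_nV)T^{k_n}u_n,\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},
\end{cases}\tag{3.1}$$
together with one of the rules
$$\text{(CQ)}\quad x_{n+1}=P_{C_n\cap Q_n}x,\qquad\qquad\text{(SP)}\quad x_{n+1}=P_{C_0\cap\dots\cap C_n}x.$$
We always assume:

(i) $\alpha_n\ge0$ and $\sup\alpha_n<1$;

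(ii) $\kappa<\inf\beta_n\le\sup\beta_n<1$;

(iii) $\sigma_n\in[0,1]$ and $\sigma_n\to0$;

(iv) $0<\inf\lambda_n\le\sup\lambda_n<1/\rho$ and $\inf r_n>0$;

(v) $0\le\theta_n\to0$ and $\Omega\subset C_n$ for all $n$.

The algorithm of [11] is (CQ) with consecutive exponents. In the present notation its tolerance, which is designed to give (v), is
$$\theta_n=\frac{c_{k_n}+(\sigma_n(1+\mu-\overline\gamma)+\gamma_{k_n})\Delta_n}{1-\sigma_n(1+\mu-\overline\gamma)},\tag{3.2}$$
where $\Delta_n=\sup_{p\in\Omega}\{\|x_n-p\|^2+(1-\eta)^{-1}\|f(p)-p\|^2+\|\mu p-Vp\|^2\}$. Our convergence results allow any tolerances satisfying (v). Our counterexamples use (3.2).

We call $\{k_n\}$ *admissible* for (CQ), or for (SP), if $x_n\to P_\Omega x$ for all spaces, mappings, parameters and initial points as above.

**Lemma 3.1.** *For either rule, $\{x_n\}$ is well defined and bounded, $x_{n+1}-x_n\to0$, and $x_n-T^{k_n}x_n\to0$. If one weak cluster point of $\{x_n\}$ lies in $F(T)$, then $x_n\to P_\Omega x$. Under (SP), $\{x_n\}$ always converges strongly.*

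*Proof.* We follow the usual argument [9, 11, 14].

Step 1. The projections.

By (v) and induction, $\Omega\cup\{x_{n+1}\}\subset C_n\cap Q_n$. Every $z\in Q_n$ satisfies
$$\|z-x_n\|^2\le\|z-x\|^2-\|x_n-x\|^2.\tag{3.3}$$
Hence $\|x_n-x\|$ is nondecreasing and at most $\|P_\Omega x-x\|$, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$,
$$\|x_n-z_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\theta_n}\to0.$$
Under (SP), $x_m\in Q_n$ for all $m\ge n$, so (3.3) shows that $\{x_n\}$ is Cauchy.

Step 2. The residuals.

Fix $p\in\Omega$. Put $v_{n0}=G_{r_n}t_n$ and $v_{ni}=J_{r_n}^{A_i}v_{n,i-1}$. The extragradient estimate [11, (3.4)] states that
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-\lambda_n\rho)(\|x_n-y_n\|^2+\|y_n-t_n\|^2).$$
By firm nonexpansiveness of the resolvents and convexity, $\|u_n-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)E_n$, where
$$E_n=(1-\lambda_n\rho)(\|x_n-y_n\|^2+\|y_n-t_n\|^2)+\sum_{j\ge1}a_j\|t_n-J_{r_n}^{B_j}t_n\|^2+\sum_{i\ge1}\|v_{ni}-v_{n,i-1}\|^2.$$
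Thus $u_n$ and $T^{k_n}u_n$ are bounded, and $z_n=\beta_nu_n+(1-\beta_n)T^{k_n}u_n+O(\sigma_n)$. By (1.1),
$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)E_n-(1-\beta_n)(\beta_n-\kappa)\|u_n-T^{k_n}u_n\|^2+O(\sigma_n+\gamma_{k_n}+c_{k_n}).$$
Therefore $E_n\to0$ and $u_n-T^{k_n}u_n\to0$. It follows that $u_n-x_n\to0$, and Lemma 2.2 gives $x_n-T^{k_n}x_n\to0$.

Step 3. The weak cluster points.

Let $u$ be one. We have $A_iv_{ni}\ni(v_{n,i-1}-v_{ni})/r_n\to0$ and $v_{ni}-x_n\to0$, so $0\in A_iu$ by maximal monotonicity. Likewise $0\in B_ju$. For $v\in C$,
$$\langle\mathcal Av,v-y_n\rangle\ge\langle\mathcal Ay_n-\mathcal Ax_n+\lambda_n^{-1}(x_n-y_n),v-y_n\rangle\to0,$$
so $u\in VI(C,\mathcal A)$ by Minty's lemma. Thus $u\in\Omega_0$.

If also $u\in F(T)$, then $\|P_\Omega x-x\|\le\|u-x\|\le\lim\|x_n-x\|$. Now (3.3) with $z=P_\Omega x$ gives $x_n\to P_\Omega x$. □

Our counterexamples use a unitary operator $T$ with $F(T)=\{0\}$ and the data
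$$\begin{gathered}C=H,\quad \mathcal A=A_i=B_j=f=0,\quad V=\tfrac18I,\quad\overline\gamma=\tfrac18,\quad\mu=\eta=\tfrac14,\\ \kappa=\gamma_n=c_n=\alpha_n=0,\quad\rho=r_n=1,\quad\lambda_n=\tfrac12.\end{gathered}\tag{3.4}$$
Then $\Omega=\{0\}$ and $u_n=x_n$. The *basic model* is (3.4) with $\beta_n=1/2$ and $\sigma_n=0$. It satisfies (i)–(v) and the hypotheses of [11], with $\theta_n=0$. In it, (CQ) gives $x_1=(3x+T^{k_0}x)/4$, and $x_{n+1}=\Gamma(x_n,T^{k_n})$ whenever $x_n\in\Sigma$.

We first determine what can replace the pairs $(n,n+1)$ used in [11]. Fix $L\ge1$, and let $\mathbf b_j$ be $L$-tuples of positive integers with $\min_ib_{ji}\to\infty$. We call $\{\mathbf b_j\}$ *forcing* if every sequence $k_n\to\infty$ that contains infinitely many of the $\mathbf b_j$, each as $L$ consecutive terms, is admissible for (CQ).

**Theorem 3.2.** *The family $\{\mathbf b_j\}$ is forcing if and only if there is an integer $M$ such that, for all large $j$,*
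$$\gcd(b_{j1},\dots,b_{jL})=1\quad\text{and}\quad0<\mathbf m\cdot\mathbf b_j\le M\ \text{ for some }\mathbf m\in\mathbb Z^L\text{ with }\|\mathbf m\|_\infty\le M.\tag{3.5}$$
*If there is no such $M$, a counterexample exists in the basic model with $T$ a rotation of the plane.*

*Proof.* We divide the proof into four steps. The first two prove sufficiency.

Step 1. Some weak cluster point is periodic.

Passing to subsequences and relabelling, we may assume the following:

- $k_{n_j+i}=b_{ji}$ for $1\le i\le L$, where $n_j\to\infty$;
- $\mathbf m$ and $h=\mathbf m\cdot\mathbf b_j>0$ do not depend on $j$;
- $b_{ji}\equiv e_i\pmod h$ for fixed $e_i\in\{1,\dots,h\}$;
- $w_j:=x_{n_j}\rightharpoonup u$.

By Lemmas 3.1 and 2.2, each $\{b_{ji}\}_j$ is returning for $\{w_j\}$. Hence so are
$$l_j=\sum_i(M+1)b_{ji}\qquad\text{and}\qquad l_j+h=\sum_i(M+1+m_i)b_{ji}.$$
By uniform continuity,
$$\|T^hw_j-w_j\|\le\|T^hw_j-T^hT^{l_j}w_j\|+\|T^{l_j+h}w_j-w_j\|\to0,$$
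and therefore $T^{hs}w_j-w_j\to0$ for each fixed $s\ge1$. Apply (2.2) to $u,w_j$ with $n=hs$, and let $j\to\infty$:
$$(1-\kappa)\|u-T^{hs}u\|^2\le\gamma_{hs}\sup_j\|u-w_j\|^2+c_{hs}.$$
Thus $T^{hs}u\to u$ as $s\to\infty$, and continuity gives $T^hu=u$.

Step 2. This point is fixed.

We now have $T^{b_{ji}}u=T^{e_i}u$. Apply (2.2) to $u,w_j$ with $n=b_{ji}$. The vector $D$ converges strongly to $u-T^{e_i}u$, while $u-w_j\rightharpoonup0$. Hence $T^{e_i}u=u$. The least period of $u$ therefore divides every $b_{ji}$, so it equals one. Lemma 3.1 gives $x_n\to P_\Omega x$.

Step 3. If no $M$ exists, some $\zeta\in\mathbb T\setminus\{1\}$ satisfies $\liminf_j\max_i|\zeta^{b_{ji}}-1|=0$.

Pass to a subsequence whose $j$th block violates (3.5) with $M=j$. If Lemma 2.6 applies to it, we are done. Otherwise, a fixed relation $\mathbf m\cdot\mathbf b_j=h>0$ holds for infinitely many $j$. For large such $j$, the greatest common divisor of $\mathbf b_j$ must exceed one, and it divides $h$. So one prime $q$ divides all entries of infinitely many blocks, and we take $\zeta=e^{2\pi i/q}$.

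Step 4. The counterexample.

In the basic model take $H=\mathbb C$, $Ty=\zeta y$, $x=1$ and $k_0=1$. Then $x_1=(3+\zeta)/4$ lies in $\Sigma=\{|y-\frac12|<\frac12\}$. Let $Z\subset\Sigma$ be a closed disc with centre $x_1$ and radius $\varepsilon>0$, and take $\delta,K$ from Lemma 2.7.

By Step 3, we can form $k_1,k_2,\dots$ by concatenating infinitely many blocks so that
$$\sum_{n\ge1}|\zeta^{k_n}-1|\le\min\{\delta,\varepsilon/K\}.$$
By Lemma 2.7 and induction, $x_n\in Z$ for all $n\ge1$. Since $0\notin Z$, the iterates do not converge to $P_\Omega x=0$. □

For instance, the triples $(j^2,(j+1)^2,(j+2)^2)$ are forcing, while the pairs $(j^2,(j+1)^2)$ are not.

**Theorem 3.3.** *A sequence $k_n\to\infty$ is admissible for (SP) if and only if it is not rigid. If it is rigid, there are a unitary $T$ and parameters satisfying (i)–(v) and the hypotheses of [11] for which both (CQ) and (SP) give $x_n=x\notin\Omega$ for all $n$.*

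*Proof.* Step 1. Sufficiency.

By Lemmas 3.1 and 2.2, $x_n\to u$ and $T^{k_n}u\to u$ for some $u\in C$. The orbit of $u$ is bounded. Let $\operatorname{LIM}$ be a Banach limit, and apply Lemma 2.3 to $\psi(h)=\operatorname{LIM}_m\langle T^{m+|h|}u,T^mu\rangle$. For $h\ge1$, (2.1) gives
$$\int|\zeta^h-1|^2d\nu=\operatorname{LIM}_m\|T^{m+h}u-T^mu\|^2\le K_0^2\|T^hu-u\|^2.$$
Thus $\int|\zeta^{k_n}-1|^2d\nu\to0$. Since $\{k_n\}$ is not rigid, $\nu(\mathbb T\setminus\{1\})=0$. Taking $h=1$, we obtain $\inf_m\|T^{m+1}u-T^mu\|=0$. For each fixed $m$, continuity and (2.1) give
$$\|Tu-u\|=\lim_n\|T^{k_n-m}T^{m+1}u-T^{k_n-m}T^mu\|\le K_0\|T^{m+1}u-T^mu\|.$$
Hence $Tu=u$, and Lemma 3.1 applies.

Step 2. Necessity.

Let $\nu$ witness rigidity. Take $H=L^2(\nu;\mathbb C)$, let $T$ be multiplication by $\zeta$, and let $x$ be the constant function $1$. Then $F(T)=\{0\}$, and $\delta_n=\|x-T^{k_n}x\|\le2$ tends to zero.

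Use (3.4) and (3.2) with $\beta_n=3/4$ and $\sigma_n=\delta_n^2/8$. We have $\beta_n(1-\beta_n-\sigma_n\mu)\ge3/32$, so the hypotheses of [11] hold. Also $\|z_n\|\le\|x_n\|$, so $0\in C_n$. If $x_n=x$, then $\Delta_n=1$ and
$$\|x-z_n\|^2\le\Big(\frac{\delta_n}4+\frac{\sigma_n}8\Big)^2\le\Big(\frac{9\delta_n}{32}\Big)^2\le\sigma_n\le\theta_n.$$
Thus $x\in C_n$. By induction, $x_n=x$ for all $n$ under either rule, and $\theta_n\to0$. □

**Corollary 3.4.** *The following hold for (CQ).*

(1) *If $P$ is a nonconstant integer polynomial with $P(n)\ge1$ for all integers $n\ge0$, then $\{P(n)\}$ is admissible if and only if no prime divides all its terms.*

(2) *The increasing sequence of primes and the sequence $\{2^n+1\}$ are admissible.*

(3) *The Fibonacci sequence is not admissible, although its consecutive terms are coprime.*

*Proof.* (1) Let $d=\deg P$. The $d$th difference of $P$ is a positive constant. The next difference vanishes, so a prime dividing $d+1$ consecutive values divides all values. If there is no such prime, apply Theorem 3.2 with $L=d+1$. If $q$ is such a prime, the point mass at $e^{2\pi i/q}$ shows rigidity.

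(2) Apply Theorem 3.2 to the pairs of primes with bounded gaps given by Lemma 2.5, and to the relation $2(2^n+1)-(2^{n+1}+1)=1$.

(3) For the golden ratio $\varphi$ we have $\varphi F_n-F_{n+1}\to0$. The point mass at $e^{2\pi i\varphi}$ shows rigidity. □

The next theorem assumes no relation between consecutive exponents or consecutive points. Its proof uses the asymptotically isometric behaviour of orbits familiar from nonlinear ergodic theory [2, 5].

**Theorem 3.5.** *For positive integers $k_n\to\infty$, the following are equivalent.*

(a) *The sequence $\{k_n\}$ is not partly rigid.*

(b) *For every $H$ and $C$, and every uniformly continuous $T:C\to C$ satisfying (1.1) with $\kappa=0$ and $F(T)\ne\emptyset$, each bounded sequence $\{x_n\}\subset C$ with $x_n-T^{k_n}x_n\to0$ has a weak cluster point in $F(T)$.*

*Proof.* Suppose first that $\nu,c$ witness that $\{k_n\}$ is partly rigid. Choose $\varepsilon_n\to0$ so slowly that the sets $\{|\zeta^{k_n}-1|<\varepsilon_n\}$ eventually have measure at least $c/2$. Let $x_n\in L^2(\nu;\mathbb C)$ be their indicator functions, and let $T$ be multiplication by $\zeta$. Then $\|x_n-T^{k_n}x_n\|\le\varepsilon_n$, but every weak cluster point $u$ has $\langle u,1\rangle\ge c/2$. Since $F(T)=\{0\}$, (b) fails.

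Conversely, let $T$ and $\{x_n\}$ violate (b). We prove in five steps that $\{k_n\}$ is partly rigid.

Fix $p\in F(T)$ and put $w_{nm}=T^mx_n$. Let $B$ be the union of the orbits of all points of $\overline{\operatorname{conv}}(\{p\}\cup\{w_{nm}:n,m\ge0\})$. This set is bounded and $T$-invariant, so there are $e_i\to0$ with
$$\|T^iv-T^iv'\|^2\le\|v-v'\|^2+e_i\qquad(v,v'\in B).\tag{3.6}$$
Put $D_L(\zeta)=L^{-1}\sum_{i=0}^{L-1}\zeta^i$. Fix a free ultrafilter $\mathcal U$, and let $\phi_m$ be the weak limit of $\{w_{nm}\}_n$ along $\mathcal U$. Then $\phi_0$ is a weak cluster point of $\{x_n\}$, so $\phi_0\notin F(T)$.

Step 1. The means of $\{\phi_m\}$ converge strongly.

If $\{k_n\}$ is returning for $\{v_n\},\{v_n'\}\subset B$, then
$$\|Tv_n-Tv_n'\|-\|v_n-v_n'\|\to0.\tag{3.7}$$
Indeed, $Tv_n=T^{k_n+1}v_n+o(1)$ and $v_n=T^{k_n-1}Tv_n+o(1)$, and likewise for $v_n'$, so (3.6) gives both inequalities.

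By Lemma 2.2, (3.7) and polarization, $\lim_{\mathcal U}\langle w_{nm}-p,w_{nm'}-p\rangle$ depends only on $m-m'$. Represent it by a measure $\nu_0$ as in Lemma 2.3. Weak lower semicontinuity of the norm gives
$$\Big\|\frac1L\sum_{i<L}\phi_{m+i}-\frac1{L'}\sum_{i<L'}\phi_{m'+i}\Big\|\le\|\zeta^mD_L-\zeta^{m'}D_{L'}\|_{L^2(\nu_0)}.$$
As $L\to\infty$, $\zeta^mD_L$ tends in $L^2(\nu_0)$ to the indicator of $\{1\}$, uniformly in $m$. Hence $L^{-1}\sum_{i<L}\phi_{m+i}$ converges strongly to a single point $\overline p\in B$, uniformly in $m$.

Step 2. The point $\overline p$ is fixed.

For $y\in B$, apply (3.6) to $y,w_{nm}$, and use $\|w_{n,m+i}-p\|-\|w_{nm}-p\|\to0$. Since $w\mapsto\|v-w\|^2-\|w-p\|^2$ is continuous and affine for each $v$, we can pass to weak limits:
$$\|T^iy-\phi_{m+i}\|^2-\|\phi_{m+i}-p\|^2\le\|y-\phi_m\|^2-\|\phi_m-p\|^2+e_i.\tag{3.8}$$
Averaging over $m$ gives $\|T^iy-\overline p\|^2\le\|y-\overline p\|^2+e_i$. With $y=\overline p$ we get $T^i\overline p\to\overline p$, so $\overline p\in F(T)$.

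Thus (3.8) also holds with $\overline p$ in place of $p$. Translate so that $\overline p=0$, and put $M=\sup_{v\in B}\|v\|$ and $\ell=\limsup_m\|\phi_m\|$. Taking $y=\phi_m$ in (3.8), we obtain
$$\limsup_i\|T^i\phi_m-\phi_{m+i}\|^2\le\ell^2-\|\phi_m\|^2.\tag{3.9}$$
In particular, $\ell\ge\|\phi_0\|>0$. We can therefore fix $m$ such that $y=\phi_m$ satisfies
$$\ell^2-\|y\|^2<c_*:=\frac{\|y\|^4}{16M^2}.$$

Step 3. The orbit of $y$ has a spectral measure with a small atom at $1$.

For $v,v'\in B$, (3.6) gives $\limsup_i\|T^iv-T^iv'\|\le\|T^jv-T^jv'\|$ for every $j$. So $\|T^iv-T^iv'\|$ converges to its infimum. Apply this to $(y,0)$ and $(T^hy,y)$. By polarization, $\psi(h)=\lim_i\langle T^{i+|h|}y,T^iy\rangle$ exists, and
$$\langle T^{i+h}y,T^iy\rangle\le\psi(h)+o(1)\qquad(i\to\infty),\ \text{uniformly in }h\ge0.\tag{3.10}$$
Let $\nu$ represent $\psi$. By (3.9) and the uniform convergence in Step 1,
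$$\nu\{1\}=\lim_L\lim_i\Big\|\frac1L\sum_{h<L}T^{i+h}y\Big\|^2\le\ell^2-\|y\|^2<c_*.$$

Step 4. This measure charges the sets where $\zeta^{k_n}$ is near $1$.

The set $N=\{n:\langle w_{nm},y\rangle>\frac34\|y\|^2\}$ belongs to $\mathcal U$. For fixed $j\ge1$, $\{jk_n\}$ is returning for $\{w_{nm}\}_n$. Hence, as $n\to\infty$ in $N$,
$$\|T^{jk_n}y-w_{nm}\|^2\le\|y-w_{nm}\|^2+o(1)\le\|w_{nm}\|^2-\tfrac12\|y\|^2+o(1).$$
So $\langle T^{jk_n}y,w_{nm}\rangle\ge\frac14\|y\|^2-o(1)$. Average over $1\le j\le L$, and use the Cauchy–Schwarz inequality and (3.10):
$$c_*-o(1)\le\Big\|\frac1L\sum_{j=1}^LT^{jk_n}y\Big\|^2\le\int|D_L(\zeta^{k_n})|^2d\nu+o(1).$$
We have $|D_L(\xi)|\le\min\{1,2/(L|\xi-1|)\}$ on $\mathbb T$, and $L$ is arbitrary. Therefore, for every $\varepsilon>0$,
$$\liminf_{n\in N}\nu\{\zeta\ne1:|\zeta^{k_n}-1|<\varepsilon\}\ge c_*-\nu\{1\}>0.$$

Step 5. Conclusion.

Every free ultrafilter contains a set $N$ of this kind. Finitely many of these sets cover all but finitely many indices, since otherwise their complements would lie in a common free ultrafilter. Add the corresponding measures, restrict the sum to $\mathbb T\setminus\{1\}$ and normalize. The resulting measure shows that $\{k_n\}$ is partly rigid. □

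**Corollary 3.6.** *Let $\kappa=0$ and assume (i)–(v). If $\{k_n\}$ is not partly rigid, then (CQ) converges strongly to $P_\Omega x$. This applies to every sequence $k_n\to\infty$ whose values include all large primes, and so to every rearrangement of $1,2,3,\dots$.*

*Proof.* The first assertion follows from Lemma 3.1 and Theorem 3.5. For the second, it suffices to show that the primes are not partly rigid. Let $g_\varepsilon(\zeta)$ be the upper density of $\{n:|\zeta^{p_n}-1|<\varepsilon\}$. For each $\zeta\ne1$, we have $g_\varepsilon(\zeta)\to0$ as $\varepsilon\to0$. This is immediate for roots of unity and follows from Lemma 2.5 otherwise. If $\nu,c$ were as in Definition 1.2, the reverse Fatou lemma and dominated convergence would give $c\le\int g_\varepsilon\,d\nu\to0$, a contradiction. □

## 4. A divergent example

We now show that the criterion of Theorem 3.3 does not extend to (CQ). The powers of $T$ commute, but the CQ steps that they generate do not. This allows us to steer the iterates along a sphere centred at $x$, with arbitrarily small growth of its radius.

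**Theorem 4.1.** *There are a strictly increasing, non-rigid sequence $\{k_n\}$, an orthogonal map $T$ of $\mathbb R^4$ with $F(T)=\{0\}$, and an initial point such that, in the basic model, the sequence generated by (CQ) diverges and stays at a positive distance from $\Omega$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, with standard basis $\mathbf e_1,\mathbf e_2$, and take $x=(1,1)$. In this proof $y_1,y_2$ denote the coordinates of a point $y$. Put
$$W=\{y\in\Sigma:\operatorname{Im}y_1>0,\ \operatorname{Im}y_2>0,\ \tfrac{21}{20}<\|y-x\|<\tfrac65\},\qquad W_R=\{y\in W:\|y-x\|=R\}.$$
We divide the proof into five steps.

Step 1. The choice of $T$.

For $\frac{21}{20}\le R\le\frac65$ and $0\le\varepsilon\le\frac1{10}$, put $s=1-\sqrt{R^2-1-2\varepsilon^2}$ and
$$P_1(R,\varepsilon)=(s+i\varepsilon,\,i\varepsilon),\qquad P_2(R,\varepsilon)=(i\varepsilon,\,s+i\varepsilon).$$
These points are at distance $R$ from $x$. They form a compact subset of $\Sigma$, since $s(1-s)-2\varepsilon^2\ge\frac15-\frac1{50}$. Let $Z\subset\Sigma$ be a compact neighbourhood of this set, take $\delta,K$ from Lemma 2.7, and put $\omega=1/(12K)$.

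Choose multiplicatively independent $\zeta_1,\zeta_2\in\mathbb T$ with $|\zeta_j-1|\le\omega$, and let $T=\operatorname{diag}(\zeta_1,\zeta_2)$. By Kronecker's theorem, every diagonal unitary matrix can be approximated arbitrarily well by arbitrarily large powers of $T$. Each exponent below is chosen larger than all earlier ones.

Step 2. Two vector fields connect any two points of $W_R$.

On $W$ define
$$X_j(y)=(iy_j\mathbf e_j)^\perp,\qquad Y_j(y)=\frac{|y_j|^2}{4\|X_j(y)\|^2}X_j(y)\qquad(j=1,2).$$
The vectors $iy_1\mathbf e_1,iy_2\mathbf e_2$ are independent and orthogonal to $y$, whereas $\langle x-y,y\rangle>0$. Hence $Y_1,Y_2$ are smooth, independent and tangent to each $W_R$.

Put $s_j=\operatorname{Re}y_j-|y_j|^2$. Since both imaginary parts are positive, $(|y_1|^2,|y_2|^2,s_1,s_2)$ are smooth coordinates on $W$. Let
$$\xi=|y_1|^2,\qquad\chi=\|y\|^2,\qquad q=\frac{s_1}{s_1+s_2}.$$
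We have $s_1+s_2=\langle x-y,y\rangle>0$ and $\|x-y\|^2=2-2(s_1+s_2)-\chi$. So $(\xi,\chi,q)$ are smooth coordinates on $W_R$.

The differential of $|y_j|^2$ vanishes on $iy_1\mathbf e_1$ and $iy_2\mathbf e_2$, and equals $2s_j$ on $x-y$. Thus $Y_1,Y_2$ span the kernel of $\vartheta=d\xi-q\,d\chi$ on $W_R$. Since $\vartheta\wedge d\vartheta$ never vanishes, $Y_1,Y_2,[Y_1,Y_2]$ span every tangent space.

Finally, $x-W_R$ is the intersection of the sphere $\|w\|=R$ with the convex cone
$$\{w:\langle w,x\rangle>R\|w\|,\ \operatorname{Im}w_1<0,\ \operatorname{Im}w_2<0\}.$$
So $W_R$ is connected, and Lemma 2.4 applies.

Step 3. If $x_n\in W_R$, finitely many further exponents bring the iterate arbitrarily close to any prescribed point of $W_R$.

Join the two points by integral curves of $\pm Y_1,\pm Y_2$, and take a compact neighbourhood of this path in $W$. Let $U_j(t)$ multiply the $j$th coordinate by $e^{it}$. For $U=U_j(t)$ we have $d=-\frac t2(iy_j\mathbf e_j+O(t))$. Hence (2.3) gives, uniformly on this neighbourhood and for both signs of $t$,
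$$\Gamma(y,U_j(t))=y+tY_j(y)+O(t^2).$$
By the convergence of Euler's method, finitely many such steps, with small nonzero $|t|$, follow the path as closely as we wish. Each step is continuous in $(y,U)$ by (2.3). By Step 1, the finitely many matrices used can therefore be replaced by increasing powers of $T$.

Step 4. We can arrange that $x_3\in W$.

Choose $T^{k_0}$ and $T^{k_1}$ close to $-I$. Then $x_1$ is close to $x/2$, and $P_{C_1}x$ is close to $x/4$ and hence lies in $Q_1$. So $x_2$ is as close to $x/4$ as we wish.

We have $x/4\in\Sigma$ and $\|x-x/4\|=3\sqrt2/4\in(\frac{21}{20},\frac65)$. For small $t>0$, (2.3) shows that $\Gamma(x/4,e^{it}I)-x/4$ is a small positive multiple of $ix$, so $\Gamma(x/4,e^{it}I)\in W$. Fix such a $t$. By continuity, $x_3\in W$ if $x_2$ is close enough to $x/4$ and $T^{k_2}$ is close enough to $e^{it}I$.

Step 5. Construction of the remaining exponents.

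We proceed in rounds. A round starts at an iterate in some $W_R$. Choose $\varepsilon\in(0,\frac1{10}]$ so small that $R+2\varepsilon<\frac65$, $3\omega\varepsilon\le\delta$, and $Z$ contains the $\varepsilon$-neighbourhood of all the points from Step 1. Then carry out the following.

(a) Use Step 3 to move within $\varepsilon/4$ of $P_1(R,\varepsilon)$.

(b) Use an exponent $g$ with $\|T^g-\operatorname{diag}(1,\zeta_2)\|\le\omega\varepsilon$.

(c) Use Step 3 to move within $\varepsilon/4$ of $P_2(R',\varepsilon)$, where $R'$ is the current distance from $x$.

(d) Use an exponent $h$ with $\|T^h-\operatorname{diag}(\zeta_1,1)\|\le\omega\varepsilon$.

(e) Use the exponent $g+h-1>h$, which satisfies $\|T^{g+h-1}-I\|\le2\omega\varepsilon$.

In (b) the current point has $|y_2|\le5\varepsilon/4$, and in (d) it has $|y_1|\le5\varepsilon/4$. Also $\|y\|\le\sqrt2$ on $\Sigma$. So in each of (b), (d) and (e), the power $U$ being used satisfies $\|y-Uy\|\le3\omega\varepsilon$. By Lemma 2.7, each of these steps has length at most $\varepsilon/4$.

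After each of them, the iterate therefore lies in $Z$ and both imaginary parts are at least $\varepsilon/4$. The distance from $x$ is nondecreasing and grows by at most $5\varepsilon/4$ during the round. Hence (c) can be carried out, and the round ends in $W$.

Repeat the rounds with $\varepsilon\to0$. Then $\|x_n-x\|<\frac65$, so $\|x_n\|>\sqrt2-\frac65$ for all $n$. By (a) and (c), $\{x_n\}$ has a cluster point on each coordinate axis. These points are nonzero, hence distinct, so $\{x_n\}$ diverges.

Finally, in every round and for every $\zeta\in\mathbb T$,
$$|\zeta-1|\le|\zeta^g-1|+|\zeta^h-1|+|\zeta^{g+h-1}-1|.$$
Thus $\zeta^{k_n}\to1$ in $L^2(\nu)$ forces $\nu$ to be concentrated at $1$. So $\{k_n\}$ is not rigid. □

**Remark 4.2.**

(1) The pairs $(j,j+1)$ are the simplest forcing family. Theorem 3.2 thus contains the convergence assertion of [11, Theorem 3.1(1)] under (i)–(v), and it determines how far that assertion extends by means of blocks of fixed length.

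(2) In [11] only $r_n>0$ is required, but some restriction such as the one in (iv) is needed. Take $H=C=\mathbb R$, $A_1=T=I$, all other monotone operators zero and $\alpha_n=\sigma_n=\theta_n=0$. Then $x_{n+1}=\big(1-\frac{r_n}{2(1+r_n)}\big)x_n$, which does not tend to $0$ if $x\ne0$ and $\sum r_n<\infty$.

(3) The sequence of Theorem 4.1 is admissible for (SP) but not for (CQ). If it is rearranged so that each triple $(g,h,g+h-1)$ is consecutive, it becomes admissible for (CQ) by Theorem 3.2. Hence admissibility for (SP) depends only on the set of exponents, while no such criterion exists for (CQ).

(4) We have not obtained a necessary and sufficient condition on an individual sequence for (CQ). We also do not know whether Theorem 3.5 and Corollary 3.6 hold for $\kappa>0$.
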